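\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\pAct}{\tilde{\mathbb{U}}}
\newcommand{\Usm}{\mathfrak{U}^{\mathrm{SM}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Lg}{\mathscr{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
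\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Risk-sensitive games with controlled diffusion]
{Zero-sum risk-sensitive games with controlled diffusion: stationary saddle points and the choice of weak solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum games with ergodic risk-sensitive cost for nondegenerate diffusions in $\Rd$ when both players control the diffusion matrix. We assume locally Lipschitz data and geometric stability with an inf-compact Lyapunov function. The game then has a value, which is the simple principal eigenvalue of a nonconvex, fully nonlinear Isaacs operator. Stationary Markov strategies need not determine the law of the state, so one must fix a rule that selects a weak solution from the closed-loop coefficients. For each game there is a rule under which the saddle points among stationary strategies are exactly the mini-max selectors. No rule does this for all games: we construct two games in dimension $27$, smooth in the state variable, such that under every rule at least one of them has no stationary saddle point.
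\end{abstract}

\maketitle

\section{\bf Introduction}

This article deals with zero-sum games with a long-run risk-sensitive cost, in which the state is a nondegenerate diffusion and both players act on its diffusion matrix as well as its drift. For games in which the diffusion matrix is not controlled, Biswas and Saha \cite{BS} obtained a complete picture under geometric stability. The value is the principal eigenvalue of the Hamilton--Jacobi--Isaacs (HJI) equation, the eigenfunction is unique, and the stationary Markov saddle points are precisely the mini-max selectors. We determine what becomes of this theorem when the noise is controlled.

Two things change. First, the HJI equation becomes fully nonlinear and is neither convex nor concave. Such equations have solutions that are not $C^2$ \cite{NV}, so It\^o's formula is not available. Second, a pair of stationary strategies produces a diffusion matrix that is merely measurable, and weak uniqueness can then fail when $d\ge3$ \cite{Nad,Saf}. The cost of the pair is defined only after one fixes a \emph{selection rule}, which picks a weak solution of each closed-loop equation.

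For locally Lipschitz data, and under the stability hypothesis in Condition~\ref{C2.1}, our results are as follows.
\begin{itemize}
\item {\it Existence and uniqueness.} The HJI equation has a principal eigenpair $(V,\Lambda)$ in the viscosity sense, and $V$ is unique up to a constant factor. Each player can guarantee $\Lambda$ up to any $\eps>0$ with a stationary strategy, whichever weak solution is realized.
\item {\it Verification.} Under every rule, a stationary saddle point consists of mini-max selectors. For each game there is a rule under which, conversely, every pair of selectors is a saddle point among stationary strategies.
\item {\it There is no universal rule.} There are two games in $\RR^{27}$ such that, under any rule, at least one of them has no stationary saddle point.
\end{itemize}
Thus the characterization in \cite{BS} survives game by game. But no way of singling out a weak solution from the coefficients of an equation makes it true for all games, whether by mollification, time discretization or Markov selection.

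Ergodic risk-sensitive games for diffusions were considered in \cite{BG,BS}; see \cite{BB} for a survey. We follow \cite{ABS,BS} in approximating by Dirichlet eigenvalue problems. Principal eigenvalues of \emph{convex} fully nonlinear operators in $\Rd$ are studied in \cite{BR}. For finite horizon and exit time games with controlled diffusion, the value is treated in \cite{FS,Swi,Kry2} and approximately optimal Markov strategies in \cite{Sir}. Saddle points in a weak formulation are obtained in \cite{PTZ} under regularity hypotheses. Our use of sup- and inf-convolutions to produce strategies comes from \'Swi\k{e}ch \cite{Swi}. Lemma~\ref{L3.4} is a probabilistic counterpart of Jensen's theorem \cite{Jen} that viscosity solutions of linear equations with measurable coefficients are limits of classical solutions.

The third result takes most of the work. Both of our games have value $1$, and their running costs satisfy $c_1+c_2\ge2$, with strict inequality outside a compact set. In either game, once the minimizer commits to a selector, the opponent can turn the closed-loop equation into one and the same stochastic differential equation. No solution of that equation keeps both costs at or below $1$. To arrange this we build two solutions of Isaacs equations that are singular on a common Cantor set.

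As in the work of Nadirashvili, Tkachev and Vl\u{a}du\c{t} \cite{NV,NTV}, we construct the functions first and read the equations off their Hessians. Our functions are not algebraic, however: they are sums of oscillations at infinitely many scales. Multiscale constructions for linear equations appear in \cite{Nad,Saf}, and, with low-rank oscillations, in Le, Sun and Tran \cite{LST}. Large singular sets for fully nonlinear equations are constructed by Chu \cite{Chu}.

Section~2 contains the setting and the two main theorems. The first is proved in Section~3. Section~4 constructs the singular functions, and Section~5 turns them into games.

\subsection*{Notation}
$B_r$ is the open ball of radius $r$ centered at the origin, and $\tau_r$ is the exit time from it. For symmetric matrices we write $M:M'=\tr(MM')$, $|M|^2=M:M$, and $M=M^+-M^-$ for the spectral decomposition. A symmetric matrix is \emph{indefinite} if it has both a positive and a negative eigenvalue. A function is \emph{twice differentiable} at a point if it has a second order expansion there, and derivatives of nonsmooth functions are meant in this sense. We fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_1$ and compactly supported in $B_2$.

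\section{\bf Settings and main results}

The action spaces $\Act_1,\Act_2$ are compact metric spaces, and $\pAct_i$ is the set of probability measures on $\Act_i$. The data are a symmetric matrix $a(x,u)$, a vector $b(x,u)$ and a running cost $c(x,u)\ge0$, where $x\in\Rd$ and $u=(u_1,u_2)\in\Act_1\times\Act_2$. We assume the following.
\begin{itemize}
\item[(A1)] \emph{Local Lipschitz continuity:} $a,b,c$ are continuous, and locally Lipschitz in $x$ uniformly in $u$.
\item[(A2)] \emph{Nondegeneracy:} $a(x,u)$ is positive definite for all $(x,u)$.
\end{itemize}
We extend $a,b,c$ to $\pAct_1\times\pAct_2$ by integrating against the product measure, and put
\[
\Lg^u\phi=\tfrac12a(x,u):D^2\phi+b(x,u)\cdot\nabla\phi,\qquad \sA^u\phi=\Lg^u\phi+c(x,u)\phi .
\]
The HJI operator is
\[
F\phi=\min_{u_1\in\pAct_1}\max_{u_2\in\pAct_2}\sA^{u}\phi=\max_{u_2\in\pAct_2}\min_{u_1\in\pAct_1}\sA^{u}\phi ,
\]
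where the two expressions agree by the minimax theorem.

\begin{condition}\label{C2.1}
There are constants $p>1$ and $\gamma>0$, a closed ball $\sB$, and a function $\Lyap\in C^2(\Rd)$ with $\Lyap\ge1$ and $\Lyap(x)\to\infty$ as $|x|\to\infty$, such that
\[
\Lg^u\Lyap+p\,\bigl(c(x,u)+\gamma\bigr)\Lyap\le0\qquad\text{for all }x\notin\sB\text{ and all }u .
\]
\end{condition}

Each of the two stability conditions in \cite{BS} implies this one, provided its Lyapunov function is inf-compact.

Fix an initial point $\bar x$. A \emph{play} is a weak solution, on some filtered probability space, of
\begin{equation}\label{E2.1}
dX_t=b(X_t,U_t)\,dt+a(X_t,U_t)^{1/2}\,dW_t,\qquad X_0=\bar x,
\end{equation}
where $U=(U^1,U^2)$ is progressively measurable with values in $\pAct_1\times\pAct_2$. Its cost, which player 1 minimizes and player 2 maximizes, is
\[
\sE=\limsup_{T\to\infty}\frac1T\log\Exp\Bigl[e^{\int_0^Tc(X_t,U_t)\,dt}\Bigr].
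\]
A stationary Markov strategy is a Borel map $v_i:\Rd\to\pAct_i$, and $\Usm_i$ is the set of these maps. For every stationary pair $v=(v_1,v_2)$, equation \eqref{E2.1} with $U_t=v(X_t)$ has a weak solution. This follows from \cite[Theorem~2.6.1]{Kry} by localization, since Condition~\ref{C2.1} excludes explosion.

Consider the equations $dX=b(X)\,dt+a(X)^{1/2}dW$, $X_0=\bar x$, that have locally bounded Borel coefficients, are locally uniformly elliptic, and possess a global weak solution. Changing the coefficients on a null set does not change the solutions, so we identify coefficients that agree a.e. A \emph{selection rule} is any map that assigns to each such pair $(a,b)$ the law of one of its weak solutions. No regularity of this map is required.

A rule gives every stationary pair a cost $\sE(v_1,v_2)$. We call $(v_1,v_2)$ a \emph{stationary saddle point} under the rule if
\[
\sE(v_1,v_2')\le\sE(v_1,v_2)\le\sE(v_1',v_2)\qquad\text{for all }v_1'\in\Usm_1,\ v_2'\in\Usm_2 .
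\]

A viscosity solution of $FV=\Lambda V$ is twice differentiable a.e.\ and satisfies the equation at those points \cite[Theorem~3.6]{CCKS}. We call $v_1$ a \emph{minimizing selector} if $\max_{u_2}\sA^{v_1(x),u_2}V=\Lambda V$ a.e., and $v_2$ a \emph{maximizing selector} if $\min_{u_1}\sA^{u_1,v_2(x)}V=\Lambda V$ a.e. Both exist by measurable selection.

\begin{theorem}\label{T2.1}
Assume (A1), (A2) and Condition~\ref{C2.1}.
\begin{enumerate}
\item[(i)] There is exactly one pair $(V,\Lambda)\in C(\Rd)\times[0,\infty)$ with $V(0)=1$ such that
\begin{equation}\label{HJI}
FV=\Lambda V\ \text{ in the viscosity sense},\qquad V>0,\qquad \lim_{|x|\to\infty}V/\Lyap=0 .
\end{equation}
Every positive continuous viscosity supersolution of $F\phi\le\Lambda\phi$ is a multiple of $V$. In particular, $\Lambda$ is the least eigenvalue with a positive eigenfunction.
\item[(ii)] $\Lambda$ is the value of the game. More precisely, for every $\eps>0$ there are $v_i\in\Usm_i$ such that $\sE\le\Lambda+\eps$ in every play with $U^1=v_1(X)$, and $\sE\ge\Lambda-\eps$ in every play with $U^2=v_2(X)$.
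\item[(iii)] Under any selection rule, every stationary saddle point consists of a minimizing and a maximizing selector.
\item[(iv)] There is a selection rule, depending on the game, under which every such pair of selectors is a stationary saddle point.
\end{enumerate}
\end{theorem}

The dependence on the game in (iv) cannot be removed.

\begin{theorem}\label{T2.2}
Let $d=27$. There are two games satisfying (A1), (A2) and Condition~\ref{C2.1} such that, for every initial point and every selection rule, at least one of them has no stationary saddle point. In both games the data are $C^\infty$ in $x$, the matrix $a$ is bounded and uniformly elliptic, the cost $c$ is bounded, and $b$ and $c$ do not depend on the actions.
\end{theorem}

\begin{remark}
If $d\le2$, or if $a$ is not controlled, the closed-loop equations are weakly well posed \cite[Chapter~7]{SV}. The rule then plays no role, and (iii) and (iv) characterize the stationary saddle points outright. If $V\in W^{2,d}_{\rm loc}$, as in \cite{BS}, the proof of (iv) applies to every play and shows that selectors are optimal against all controls. In general, (iv) concerns stationary deviations only. We have not tried to lower the dimension in Theorem~\ref{T2.2}.
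\end{remark}

\section{\bf Proof of Theorem~\ref{T2.1}}

The proof is split into four lemmas. Enlarge $\sB$ so that $\bar x\in\sB$, and put $\Lyap_0=\Lyap^{1/p}$. By Condition~\ref{C2.1} and the concavity of $s\mapsto s^{1/p}$, there is $C_0$ such that, for all $u$,
\begin{equation}\label{E3.1}
\sA^u\Lyap\le C_0\Ind_\sB-\gamma\Lyap,\qquad \sA^u\Lyap_0\le C_0\Ind_\sB-\gamma\Lyap_0 .
\end{equation}
For $\phi\in C(\Rd)$ and $R,h>0$, define
\[
\phi^h(x)=\max_{|y|\le R+1}\Bigl[\phi(y)-\frac{|x-y|^2}{2h}\Bigr],\qquad \phi_h=-(-\phi)^h .
\]
These functions are semiconvex and semiconcave respectively, and they converge to $\phi$ uniformly on $B_R$ as $h\to0$. For small $h$, increasing $R$ does not change them on the original ball.

\begin{lemma}\label{L3.1}
Suppose that $F\phi\ge\lambda\phi$ in the viscosity sense. Then $F\phi^h\ge\lambda\phi^h-o(1)$ a.e.\ in $B_R$, uniformly as $h\to0$. If $\phi$ is twice differentiable a.e., then $\nabla\phi^h\to\nabla\phi$ and $D^2\phi^h\to D^2\phi$ in measure on $B_R$. The symmetric statements hold for supersolutions and $\phi_h$.
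\end{lemma}

\begin{proof}
Let $\phi^h$ be twice differentiable at $x\in B_R$, with Hessian $M\ge-I/h$, and let $y$ be the maximizer. Then $\nabla\phi^h(x)=(y-x)/h$, and $|x-y|^2/h=o(1)$ by uniform continuity. Define $M'$ by
\[
\langle M'\xi',\xi'\rangle=\min_\xi\bigl[\langle M\xi,\xi\rangle+\tfrac2h|\xi-\xi'|^2\bigr].
\]
The inequality $\phi(y+\xi')\le\phi^h(x+\xi)+|x+\xi-y-\xi'|^2/(2h)$ shows that $((y-x)/h,M')$ is a superjet of $\phi$ at $y$. Let $\xi$ and $\xi'$ run through the columns of $a(x,u)^{1/2}$ and $a(y,u)^{1/2}$. This gives
\[
a(y,u):M'\le a(x,u):M+C|x-y|^2/h .
\]
By (A1) the lower order terms also differ by $o(1)$, and the first claim follows.

For the second claim, the theorems of Egorov and Lusin give a compact set $K\subset B_R$ of nearly full measure on which the expansion of $\phi$ is uniform and its coefficients are continuous. Whitney's extension theorem gives $\varphi\in C_c^2(\Rd)$ with the same jets on $K$. For small $h$ and $y\in K$, the point $y$ is the maximizer for both $\phi^h$ and $\varphi^h$ at $y-h\nabla\varphi(y)$. Hence $\phi^h=\varphi^h$ on $K_h=(\mathrm{id}-h\nabla\varphi)(K)$, and their derivatives agree a.e.\ on this set. Finally, $\varphi^h\to\varphi$ in $C^2(\bar B_R)$ and $|K\triangle K_h|\to0$.
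\end{proof}

\begin{lemma}\label{L3.2}
Part (i) of Theorem~\ref{T2.1} holds.
\end{lemma}

\begin{proof}
By \cite[Theorem~2.2]{Arm} there are $\lambda_n\in\RR$ and $\varphi_n\in C(\bar B_n)$, positive in $B_n$ and zero on $\partial B_n$, with $F\varphi_n=\lambda_n\varphi_n$ in the viscosity sense. For small $\eps$, the function $\phi=1-\eps\Lyap$ satisfies $\sA^u\phi\ge-2C_0\eps\phi$ on the bounded set $\{\phi>0\}$. For large $n$ a positive multiple of $\phi$ touches $\varphi_n$ from below in that set, so $\lambda_n\ge-2C_0\eps$. Thus $\liminf\lambda_n\ge0$.

Normalize $\max\varphi_n/\Lyap_0=1$. Testing at the maximum point and using \eqref{E3.1}, we find that $\lambda_n\le C_0$, and that this point lies in $\sB$ once $\lambda_n>-\gamma$. By the interior H\"older estimate and the stability of viscosity solutions \cite{CC,CCKS}, a subsequence converges locally uniformly to a solution $(V,\Lambda)$ with $\Lambda\ge0$, $0\le V\le\Lyap_0$ and $V\not\equiv0$. The strong maximum principle gives $V>0$.

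Now let $(V,\Lambda)$ be any solution of \eqref{HJI} with $\Lambda\ge0$, and let $\phi>0$ satisfy $F\phi\le\Lambda\phi$. Put $t=\max_\sB V/\phi$ and $w=V-t\phi$. By Lemma~\ref{L3.1}, the semiconvex function $V^h-t\phi_h$ satisfies
\[
\max_u(\sA^u-\Lambda)(V^h-t\phi_h)\ge-o(1)
\]
a.e., and hence in the viscosity sense by Jensen's lemma \cite[Lemma~A.3]{CIL}. Letting $h\to0$ gives $\max_u(\sA^u-\Lambda)w\ge0$.

If $w$ were positive somewhere, then $w/\Lyap$ would attain a positive maximum outside $\sB$, contradicting \eqref{E3.1}. So $w\le0$, and $w$ vanishes at a point of $\sB$. The strong maximum principle yields $w\equiv0$. Given two solutions of \eqref{HJI}, we apply this with $\phi$ the one with the smaller eigenvalue, and obtain uniqueness.
\end{proof}

We next recall how differential inequalities bound the cost. In every play we have Krylov's estimate
\[
\Exp\int_0^{\tau_R}|f(X_t)|\,dt\le C_R\|f\|_{L^d(B_R)},
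\]
and It\^o's formula holds for functions in $W^{2,d}_{\rm loc}$ \cite[Chapter~2]{Kry}. Call $\phi$ a \emph{sub-It\^o function} if $\phi(X_t)-\int_0^t\Lg^{U_s}\phi(X_s)\,ds$ is a local submartingale in every play.

Semiconvex functions are sub-It\^o. Indeed, the Hessians of their mollifications are locally bounded below and converge a.e., so Fatou's lemma applies. The property is local and is preserved by sums. By Tanaka's formula it is also preserved by maxima, where one uses the derivatives of the active branch. Stopping $e^{\int_0^t(c-\lambda)ds}\phi(X_t)$ at $T\wedge\tau_n$ gives the following two facts.
\begin{itemize}
\item[(L)] If $\phi\ge0$ is sub-It\^o with compact support, $\phi(\bar x)>0$, and $\sA^{U}\phi\ge\lambda\phi$ along a play, then $\sE\ge\lambda$.
\item[(U)] If $-\phi$ is sub-It\^o, $\inf\phi>0$, and $\sA^U\phi\le\lambda\phi$ along a play, then $\sE\le\lambda$.
\end{itemize}
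By Lemma~\ref{L3.1} and measurable selection, there are $v_i^h\in\Usm_i$ such that, a.e.\ in $B_R$ and for all $u_1,u_2$,
\begin{equation}\label{E3.2}
(\sA^{v_1^h,u_2}-\Lambda)V_h\le o(1),\qquad (\sA^{u_1,v_2^h}-\Lambda)V^h\ge-o(1).
\end{equation}

\begin{lemma}\label{L3.3}
Part (ii) of Theorem~\ref{T2.1} holds. Moreover, if $v_1\in\Usm_1$ is not a minimizing selector, there is $v_2\in\Usm_2$ such that $\sE>\Lambda$ in every play of $(v_1,v_2)$. If $v_2$ is not a maximizing selector, there is $v_1$ such that $\sE<\Lambda$ in every play of $(v_1,v_2)$.
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. Choose $M$ with $M\Lyap_0>2V+\Lyap$ on $\sB$. Then choose $R$ with $\eps\Lyap>2V+M\Lyap_0$ outside $B_{R-1}$. For small $h$, define on $B_R$
\[
\underline\phi=(V^h-\eps\Lyap)^+,\qquad \overline\phi=\min\{V_h+\eps\Lyap,\ M\Lyap_0\},
\]
and extend these functions by $0$ and by $M\Lyap_0$ respectively. By \eqref{E3.1} and \eqref{E3.2},
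\begin{equation}\label{E3.3}
(\sA^{u_1,v_2^h}-\Lambda)(V^h-\eps\Lyap)\ge\tfrac12\eps\gamma-C_0\eps\Ind_\sB\qquad\text{a.e. in }B_R .
\end{equation}
Since $\underline\phi\ge\frac12\min_\sB V$ on $\sB$, we get $\sA^{u_1,v_2^h}\underline\phi\ge(\Lambda-C\eps)\underline\phi$, with $C$ independent of $\eps$. In the same way $\sA^{v_1^h,u_2}\overline\phi\le(\Lambda+C\eps)\overline\phi$, because the branch $M\Lyap_0$ is active only outside $\sB$. Now (L) and (U) give (ii).

Suppose that $v_1$ is not a minimizing selector. By Lemma~\ref{L3.1} and Egorov's theorem, there are a bounded Borel set $E$ of positive measure, an action $u_2^*$, a number $\delta>0$ and a sequence $h\to0$ along which
\[
(\sA^{v_1,u_2^*}-\Lambda)V^h\ge\delta\quad\text{on }E .
\]
Take an open ball $B\supset E\cup\sB$. Let $\mathcal M^-$ be Pucci's minimal operator for the ellipticity constants of $\frac12a$ on $B$, and let $K\ge1+\Lambda+\sup_{B\times\Act_1\times\Act_2}|b|$. By \cite[Theorem~4.6]{Win}, the problem
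\[
\mathcal M^-(D^2\varphi)-K|\nabla\varphi|-K\varphi=-\Ind_E\ \text{ in }B,\qquad \varphi=0\ \text{ on }\partial B,
\]
has a solution in $W^{2,2d}(B)$. It is positive by the maximum principle. For $0<\eta<\min_\sB\varphi$, the function $g=(\varphi-\eta)^+$, extended by zero, is sub-It\^o with compact support, and
\[
(\sA^u-\Lambda)g\ge\eta\Ind_\sB-\Ind_E\qquad\text{a.e., for all }u.
\]
Decrease $\delta$ so that $\delta g\le V/2$, and take $\eps\le\delta\eta/C_0$.

Let $v_2=u_2^*$ on $E$ and $v_2=v_2^h$ elsewhere. As in \eqref{E3.3}, the function $\phi=V^h+\delta g-\eps\Lyap$ satisfies $(\sA^{v_1,v_2}-\Lambda)\phi\ge\frac12\eps\gamma$ a.e.\ in $B_R$. Since $\phi^+$ is bounded, (L) gives $\sE\ge\Lambda+\eps'$ for some $\eps'>0$. The last statement follows in the same way from (U), applied to $\min\{V_h-\delta g+\eps\Lyap,M\Lyap_0\}$.
\end{proof}

\begin{lemma}\label{L3.4}
Let $v$ be a stationary pair and let $\Lg_v$ be its generator. The closed-loop equation has a weak solution with the following property. For every locally bounded Borel function $f$, the process $V(X_t)-\int_0^tf(X_s)\,ds$ is a local supermartingale if $\Lg_vV\le f$ a.e., and a local submartingale if $\Lg_vV\ge f$ a.e.
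\end{lemma}

\begin{proof}
Apply Lemma~\ref{L3.1} with $R=n$. Choose $h_n$ so small that the following hold on $B_n$:
\begin{itemize}
\item the errors in \eqref{E3.2} are at most $1$;
\item $V^{h_n}$ and $V_{h_n}$ are within $1/n$ of $V$;
\item their first and second derivatives are within $1/n$ of those of $V$, except on a Borel set $G_n\subset B_n$ with $|G_n|\le1/n$.
\end{itemize}
Let $v^n=(v_1^{h_n},v_2^{h_n})$ on $G_n$ and $v^n=v$ elsewhere, and let $X^n$ be a play of $v^n$.

The laws of $X^n$ are tight by Condition~\ref{C2.1}. Let $X$ be a subsequential limit. Krylov's estimate holds uniformly in $n$, and therefore also for $X$. It shows that the expected time spent by $X^n$ in $G_n$ before $\tau_R$ tends to zero. It also allows us to pass to the limit in time integrals of locally bounded Borel functions, by approximating these in $L^d_{\rm loc}$ by continuous functions. In particular, $X$ solves the martingale problem for $\Lg_v$.

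If $\Lg_vV\le f$, then \eqref{E3.2} gives
\[
\Lg_{v^n}V_{h_n}\le f+C_R\bigl(n^{-1}+\Ind_{G_n}\bigr)\qquad\text{a.e. in }B_R .
\]
Since $-V_{h_n}$ is sub-It\^o, we obtain a supermartingale inequality for $X^n$ stopped at $\tau_R$. For all but countably many $R$ it passes to the limit, with $V$ in place of $V_{h_n}$. The case $\Lg_vV\ge f$ is treated with $V^{h_n}$, along the same subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2.1}]
Parts (i) and (ii) are contained in Lemmas~\ref{L3.2} and \ref{L3.3}. By (ii), a stationary saddle point has cost $\Lambda$ under any rule. So (iii) follows from Lemma~\ref{L3.3}.

The property in Lemma~\ref{L3.4} involves only $V$ and the closed-loop coefficients. Hence there is a rule that selects a solution with this property for every stationary pair of the game. If $v_1$ is a minimizing selector and $v_2$ is arbitrary, then $\Lg_vV\le(\Lambda-c)V$ a.e. Along the selected solution, the argument for (U) applies to $V+\eps\Lyap$ and gives $\sE(v_1,v_2)\le\Lambda+C\eps$ for all small $\eps$. If instead $v_2$ is a maximizing selector, the argument for (L) applies to $(V-\eps\Lyap)^+$ and gives $\sE(v_1,v_2)\ge\Lambda-C\eps$. This proves (iv).
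\end{proof}

\section{\bf A pair of singular functions}

From now on $d=27$. This section establishes the following result. Its parts (iii) and (iv) will make $w_1$ and $w_2$ viscosity solutions of Isaacs equations.

\begin{theorem}\label{T4.1}
There exist a compact null set $\Sigma$, an open set $G$ with $\Sigma\subset G\subset B_1$, functions $w_1,w_2\in C(\Rd)\cap C^\infty(\Rd\setminus\Sigma)$ and an operator $\Lg_*=\frac12a_*:D^2+b\cdot\nabla$ with the following properties.
\begin{enumerate}
\item[(i)] $a_*$ is smooth off $\Sigma$ and takes values in a compact set $\mathbb A$ of positive definite matrices. The drift $b$ is smooth and vanishes on $G$. Outside $B_2$ we have $a_*=I$, $b=-K(x-x_0)$ with $K\ge3$, $w_1=0$, and $w_2$ is a constant multiple of $(1+|x-x_0|^2)^{-1}$.
\item[(ii)] $\Lg_*(w_1+w_2)<0$ on $\Rd\setminus\Sigma$, and $\Lg_*w_i\le0$ on $G\setminus\Sigma$ for $i=1,2$.
\item[(iii)] No $C^2$ function touches $w_1$ or $w_2$, from above or from below, at a point of $\Sigma$.
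\item[(iv)] For $w=w_1$ and for $w=w_2$, there are a compact metric space $\KK$, a map $\alpha:G\setminus\Sigma\to\KK$, and continuous matrix-valued maps $N$ on $\KK$ and $a^0$ on $\KK^2$ such that $|N|=1$, $a^0$ is positive definite, $D^2w(x)$ is a positive multiple of $N(\alpha(x))$, and
\[
a^0(\alpha',\alpha''):N(\alpha')=a^0(\alpha',\alpha''):N(\alpha'')=0\qquad\text{for all }\alpha',\alpha''\in\KK .
\]
\end{enumerate}
\end{theorem}

We split $\Rd$ into three blocks of nine coordinates. For a $d\times d$ matrix $M$, let $M^{[1]},M^{[2]},M^{[3]}$ be its diagonal blocks and $M^\Pi$ its upper left $2\times2$ corner. We also write $x=(y,\omega)$ with $y=(x_1,x_2)$, and $J=\mathrm{diag}(1,-1)$.

The construction proceeds by levels. At each level we add oscillations that are rapid in two of the blocks and slow in the remaining one. In the slow block the Hessian changes very little, and this keeps differences of Hessians indefinite. The roles of the blocks then rotate.

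Define
\begin{align*}
H_2&=\tfrac12(x_1^2-x_2^2+x_3^2-x_4^2),\\
H_3&=x_1x_5x_6+x_2x_7x_8+x_3x_5x_9+x_4x_7x_9+\textstyle\sum_{n=10}^{27}x_nx_{i_n}x_{j_n}.
\end{align*}
Here $\{i_n,j_n\}$ runs through the $36-6-12=18$ pairs in $\{1,\dots,9\}$ that are contained neither in $\{1,2,3,4\}$ nor in the index set of one of the first four monomials. The blocks $[2]$ and $[3]$ of $D^2H_3$ vanish. The linear map $T(x)=(D^2H_3(x))^{[1]}$ has zero diagonal and zero upper left $4\times4$ corner. Every coordinate of $x$ is an entry of $T(x)$, so $|T(x)|\ge|x|$.

\begin{lemma}\label{L4.1}
There are $\delta>0$, $0<4\rho_1<\rho<\frac14$ and $\Phi\in C_c^\infty(B_2)$ such that
\begin{enumerate}
\item[(a)] $\Phi=H_2+\delta H_3$ on $B_\rho$, and $\Phi(y,0)=0$ whenever $|x_1|=|x_2|$;
\item[(b)] $(D^2\Phi(x)-D^2\Phi(x'))^{[1]}$ is indefinite whenever $|x|\ge\rho$ and $|x'|\le\rho_1$.
\end{enumerate}
\end{lemma}

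\begin{proof}
Take a smooth positive function $\beta$ on $(0,\infty)$ with $0\le r\beta'/\beta\le\frac32$, equal to $1$ for $r\ge1$ and to a multiple of $r^{3/2}$ near $0$. Put
\[
\Phi=H_2-(1-\chi(x/\rho))\,\beta(|x|)H_2+\delta\chi H_3 .
\]
Then (a) holds. By compactness, it suffices for (b) to show that $(D^2(\Phi-H_2))^{[1]}$ is indefinite at every $x\neq0$.

For $|x|>2\rho$, choose unit vectors $e^+\in\mathrm{span}(e_1,e_3)$ and $e^-\in\mathrm{span}(e_2,e_4)$ orthogonal to $x$. Then
\[
\pm\partial_{e^\pm e^\pm}(\beta H_2)=\beta\pm\beta'H_2/|x|\ge\beta/4 .
\]
On $B_1$ we have $\partial_{e^\pm e^\pm}(\chi H_3)=0$, and outside $B_1$ we have $\beta=1$. So a small $\delta$, independent of $\rho$, settles this case.

For $0<|x|\le2\rho$ the matrix equals $\delta T(x)+O(|x|^{3/2})$, uniformly in $\rho$. Since $T(x)$ is traceless and $|T(x)|\ge|x|$, it is indefinite when $\rho$ is small.
\end{proof}

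The next lemma provides a periodic corrector. It rests on the fact that planar Brownian motion has infinite mean exit time from a quadrant.

\begin{lemma}\label{L4.2}
There are a lattice $\cZ\subset\Rd$ whose points are at mutual distance at least $10$, a compact set $\mathcal D\subset B_{\rho_1}$ with nonempty interior, a number $\delta_0>0$, a smooth $\cZ$-periodic function $\Psi$, and a smooth $\cZ$-periodic field $A$ of positive definite $2\times2$ matrices such that, with $\bar\Phi=\sum_{n\in\cZ}\Phi(\cdot-n)$,
\begin{align}
\tr(D^2\Psi)^\Pi&>-1&&\text{on }\mathcal D,\label{E4.1}\\
A:(D^2\Psi)^\Pi&\ge|A:(D^2\bar\Phi)^\Pi|+\delta_0&&\text{outside }\cZ+\mathcal D.\label{E4.2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $r=\rho_1/2$, $\Delta=\{y:|x_2|<|x_1|<r\}$, $0<s<r$ and $L\ge20$. Consider a planar martingale $Y$ that starts at $0$ and moves in four stages:
\begin{enumerate}
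\item as a Brownian motion along the $x_1$-axis, until $|x_1|=s$;
\item as a planar Brownian motion, until it leaves $\Delta$;
\item as a Brownian motion in the $x_2$-direction, until $|x_2|=|x_1|$;
\item as a Brownian motion along the diagonal it has reached, until it hits $L\ZZ^2$.
\end{enumerate}
On the torus $\mathbb T=\RR^2/L\ZZ^2$ define the finite matrix-valued measure
\[
\nu(dy)=\tfrac12\Exp\int\Ind\{Y_t\in dy\}\,d\langle Y\rangle_t .
\]
The path is closed in $\mathbb T$, so It\^o's formula gives $\partial_{ij}\nu^{ij}=0$. The mass of $\nu$ in the disc of radius $3$ is bounded independently of $L$, because stage 4 starts within distance $1$ of the origin.

The process $\Phi(Y,0)$ has nonnegative drift in stage 1, with expected total $s^2/2$. It is a martingale in stage 2. In stage 3 it has nonpositive drift and ends at $0$, and in stage 4 it vanishes. Hence the scalar measure $(D^2\Phi(\cdot,0))^\Pi:\nu$ has total variation $s^2$.

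Stage 2 contributes to $\nu$ a density $m(y)I$, where $\int m$ is half the mean duration of that stage. The exit time of a quadrant is the minimum of two independent one-dimensional hitting times, so it has infinite mean. By scaling, $s^{-2}\int m\to\infty$ as $s\to0$. Fix $s$ and a function $\vartheta_0\in C_c(\Delta\setminus\{x_2=0\})$ with $0\le\vartheta_0\le1$ and $\int\vartheta_0m>3s^2$.

The other three stages stay at a positive distance from $\supp\vartheta_0$. Let $A_0$ be a mollification of $\nu$. If the mollification radius and a number $\sigma<r/4$ are small enough, independently of $L$, then $A_0$ is a scalar matrix on $\supp\vartheta_0$ and
\begin{equation}\label{E4.3}
\int_{\mathbb T}\Bigl(|A_0:(D^2\Phi(\cdot,\omega))^\Pi|-\tfrac12\vartheta_0\tr A_0\Bigr)dy\le-s^2\qquad\text{for }|\omega|\le2\sigma .
\end{equation}

\emph{Step 2.} For a large integer $k$, put $\omega_*=10(k^{-1},\dots,k^{-25})$ and $L=10k^{25}$. Let $\cZ$ be generated by $(10,0,\omega_*)$, $(0,L,0)$ and $\{0\}\times10\ZZ^{25}$. Then $\cZ$ contains $L\ZZ^2\times\{0\}$. For large $k$, the $\omega$-components of its points are $\sigma$-dense in $\RR^{25}$.

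The support of $A_0(y)\chi(\omega/\sigma)$ meets the support of $\Phi(\cdot-n)$ only if $n\in L\ZZ^2\times\{0\}$. Indeed, for any other $n$, either its $y$-component is at distance at least $7$ from the diagonals of $\mathbb T$, or its $\omega$-component has length at least $10$.

Let $A$ be $\eps_1I$ plus the sum of the translates of $A_0(y)\chi(\omega/\sigma)$ over $\cZ/(L\ZZ^2\times\{0\})$. Let $\mathcal D$ be the support of $\vartheta_0(y)\chi(2\omega/r)$, and let $\vartheta$ be the $\cZ$-periodization of this function. On each slice $\mathbb T\times\{\omega\}$ we have $\partial_{ij}A^{ij}=0$, and $A$ is a scalar matrix on $\mathcal D$. Put
\[
\ell=|A:(D^2\bar\Phi)^\Pi|-\tfrac12\vartheta\tr A .
\]
This expression is subadditive in $A$. By \eqref{E4.3} and the $\sigma$-density, its integral over every slice is at most $-s^2/2$ if $\eps_1$ is small.

\emph{Step 3.} Choose a smooth $\cZ$-periodic function $\ell_1>\ell$ with zero integral over every slice. On each slice the elliptic operator $A:D^2_y$ has index zero, and the constants form both its kernel and the kernel of its adjoint. So $A:D_y^2\Psi=\ell_1$ has a unique solution with zero mean on every slice. By uniqueness and elliptic estimates, $\Psi$ is $\cZ$-periodic and smooth in all variables.

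Outside $\cZ+\mathcal D$ we have $\vartheta=0$, which gives \eqref{E4.2}. On $\mathcal D$ we have $A=m'I$ with $m'>0$ and $(D^2\bar\Phi)^\Pi=J$. So $\ell\ge-m'$ there, which gives \eqref{E4.1}.
\end{proof}

\subsection*{The construction}
The objects above are now fixed. We shall choose a number $q$ large, and then $\eps>0$ small. The constants $C$, and those in $O(\cdot)$, do not depend on $q$, $\eps$ or the level, while $C_q$ may depend on $q$. We write $o(1)$ for a quantity bounded by $C/q+C_q\eps$, and $\simeq$ for equality up to a locally affine function.

In terms of the three blocks, let
\[
S(x^1,x^2,x^3)=(q^8x^2,\,q^8x^3,\,qx^1),\qquad\text{so that }S^3=q^{17}I\text{ and }\|S^{-1}\|=1/q .
\]
Let $D_j^2\varphi=q^{11j}(S^{-j})^{\mathsf T}D^2\varphi\,S^{-j}$. This is the Hessian of $q^{11j}\varphi$ in the coordinates $S^jx$. We have $D^2_{j+3}=q^{-1}D^2_j$ and
\begin{equation}\label{E4.4}
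(D^2_{j+1})^{[1]}=q^{-5}(D_j^2)^{[2]},\qquad (D^2_{j+1})^{[2]}=q^{-5}(D_j^2)^{[3]},\qquad (D^2_{j+1})^{[3]}=q^{9}(D_j^2)^{[1]}.
\end{equation}
Say that $\varphi$ \emph{has level $l$} if $D_l^2\varphi=O(1)$. From \eqref{E4.4} we obtain the rule
\begin{equation}\label{E4.5}
\text{if $\varphi$ has level $l$, $n\ge l-2$ and $n\ne l$, then }(D_n^2\varphi)^{[1]}=O(1/q).
\end{equation}

\emph{The cells.} Let $\mathcal D_i$ be the closed $i\eps_0$-neighborhood of $\mathcal D$. Here $\eps_0$ is so small that $\mathcal D_3\subset B_{\rho_1}$ and \eqref{E4.1} holds on $\mathcal D_3$. Fix a smooth function $\chi_0$ supported in $\mathcal D_3$ and equal to $1$ on $\mathcal D_2$. Let $\cK=\{n\in\cZ:S^{-1}n\in\mathcal D_1\}$.

For $j=-2,-1,0$ put $\Omega_j=B_\rho$ and $z_j=S^jx$. For $j\ge1$ define recursively
\begin{gather*}
Q_j=\{x\in\Omega_{j-1}:|Sz_{j-1}-n|\le2\text{ for some }n\in\cK\},\qquad \zeta_j=Sz_{j-1}-n\ \text{ on }Q_j,\\
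\Omega_j=\{x\in Q_j:|\zeta_j|<\rho\},\qquad z_j=(1-q^{-18})\zeta_j+q^{-1}z_{j-3}\ \text{ on }Q_j .
\end{gather*}
Locally, both $\zeta_j$ and $z_j$ equal $S^jx$ plus a constant, and $z_j-\zeta_j=O(1/q)$. The components of $Q_j$ are closed ellipsoids, which we call the \emph{cells} of level $j$. On them $z_{j-1}$ lies in the interior of $\mathcal D_2$.

Put $\Omega_j'=\{x\in\Omega_j:|z_j|<\rho_1\}$. Then $Q_{j+1}\subset\Omega_j'\subset\Omega_j\subset Q_j$ and $|Q_{j+1}|\le(\rho/2)^d|Q_j|$. So $\Sigma=\bigcap_jQ_j$ is a compact null set.

\emph{The first function.} Put $\kappa_j=2^{-j}/q$ and $\Phi_\kappa=\Phi+\kappa\chi x_3x_4$. The extra term records the level in the Hessian, which is needed in Lemma~\ref{L4.4}. Let
\[
\pi_\kappa=\frac{H_2}{1-q^{-1}}+\frac{\delta H_3}{1-q^{-18}}+\frac{\kappa x_3x_4}{1-8q^{-1}},\qquad P_j=q^{-11j}\pi_{\kappa_j}(z_j).
\]
Define the polynomial $f_0=P_0+P_{-1}+P_{-2}$ on $\Rd$, and
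\[
f_j=f_{j-1}+q^{-11j}\Phi_{\kappa_j}(\zeta_j)\Ind_{Q_j},\qquad f=\lim_{j\to\infty}f_j .
\]
The definition of $z_j$ gives, on $\Omega_j$,
\[
D^2\pi_{\kappa_j}(z_j)=D^2\Phi_{\kappa_j}(\zeta_j)+q^{-1}D^2\pi_{\kappa_{j-3}}(z_{j-3}).
\]
In other words, $P_j\simeq f_j-f_{j-1}+P_{j-3}$. By induction,
\begin{equation}\label{E4.6}
f_j\simeq P_j+P_{j-1}+P_{j-2}\qquad\text{on }\Omega_j .
\end{equation}
Both $P_j$ and $f_j-f_{j-1}$ have level $j$, and $(D_j^2P_j)^\Pi=J+O(1/q)$.

\emph{The perturbation.} Fix a ball $B(x_0,2r_0)\subset\mathcal D$. Put $\psi_0=\frac14(1+|x-x_0|^2)^{-1}$, so that $D^2\psi_0\ge-\frac12I$. For $j\ge1$ define on $\Omega_{j-1}$
\[
\eta_j=Sz_{j-1}+\chi(\zeta_j/\rho)(z_j-\zeta_j)\Ind_{Q_j},\qquad \psi_j=q^{-11j}\chi_0(z_{j-1})\Psi(\eta_j),
\]
and extend $\psi_j$ by zero. Then $\psi_j$ has level $j$. By periodicity, $\psi_j=q^{-11j}\Psi(z_j)$ on $\Omega_j$.

Let $\Theta=\frac12(\partial_{11}\Psi-\partial_{22}\Psi)$ and
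\[
\hat\Theta(z)=\Theta(z)+\sum_{n\in\cK}\chi\bigl(\tfrac12(Sz-n)\bigr)\bigl(\Theta(S^{-1}n)-\Theta(z)\bigr).
\]
Put $\theta_0=0$, and $\theta_j=\hat\Theta(z_j)$ on $\Omega_j$ for $j\ge1$. Then $\theta_j=\Theta(z_j)+O(1/q)$, and $\theta_j$ is constant on each cell of level $j+1$. Let $\mu_{-1}=1$ and
\[
\mu_j=\mu_{j-1}(1+\eps2^{-j}\theta_j).
\]
Thus $\mu_j=1+O(\eps)$.

For $\varphi$ smooth on $Q_l$, define $\cF_l\varphi$ on each cell of level $l$ as $\chi(\zeta_l/\rho)$ times the difference between $\varphi$ and its first order Taylor polynomial at the center of the cell. Outside $Q_l$ let $\cF_l\varphi=0$. Then $\cF_l\varphi\simeq\varphi$ on $\Omega_l$. If $\varphi$ has level $l-3$, then $D_l^2\cF_l\varphi=O(1/q)$. Finally, put
\begin{gather*}
g_j=\psi_j-\cF_{j+3}\psi_j+\theta_j\bigl(f-f_j+\cF_{j+1}P_{j-2}+\cF_{j+2}P_{j-1}+\cF_{j+3}P_j\bigr),\\
g=\sum_{j\ge0}2^{-j}\mu_{j-1}g_j,\qquad \tilde f=f+\eps g .
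\end{gather*}
The bracket in $g_j$ is supported in $Q_{j+1}$. For $j\ge1$ the function $g_j$ is supported in $\Omega_{j-1}'$, and $g_j=O(q^{-11j})$. So $f$ and $g$ are continuous, and smooth off $\Sigma$. The terms $\cF_l$ are there to make each $g_j$ a multiple of $f$ after three levels: by \eqref{E4.6},
\begin{equation}\label{E4.7}
g_j\simeq\theta_jf\qquad\text{on }\Omega_{j+3}.
\end{equation}

For $k\ge1$ let $E_k=Q_k\cup\{x\in\Omega_{k-1}:z_{k-1}\in\mathcal D\}$. These compact sets decrease to $\Sigma$.

\begin{lemma}\label{L4.3}
For $q$ large and $\eps$ small there is $\lambda>0$ such that, for every $x\in E_1\setminus\Sigma$, some matrix $a$ with $\lambda I\le a\le I$ satisfies
\[
a:D^2f(x)=0<a:D^2g(x).
\]
\end{lemma}

\begin{proof}
Let $x\in E_k\setminus E_{k+1}$. Near $x$ we have $f=f_k$ and $\chi_0(z_{k-1})=1$. Every point of $\cZ$ within distance $3$ of $Sz_{k-1}$ belongs to $\cK$. Moreover, $\eta_k\notin\cZ+\mathcal D$, because $x\notin E_{k+1}$. By \eqref{E4.6} and \eqref{E4.5},
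\begin{equation}\label{E4.8}
(D_k^2f)^\Pi=(D^2\bar\Phi(\eta_k))^\Pi+o(1),\qquad (D^2_{k-1}f)^\Pi=J+o(1),\qquad |D_k^2f|\le C_q .
\end{equation}

Let $t=\sum_{j<k}2^{-j}\mu_{j-1}(x)\theta_j(x)$. By \eqref{E4.7}, the indices $j\le k-4$ contribute only an affine function to $g-tf$ near $x$. By \eqref{E4.6}, near $x$,
\begin{align*}
g-tf\simeq{}&\sum_{\max(0,k-3)\le j<k}2^{-j}\mu_{j-1}\bigl[\psi_j-\theta_j(x)(P_j+P_{j-1}+P_{j-2})\bigr]\\
&+2^{-k}\mu_{k-1}\psi_k+2^{-k-1}\mu_k\psi_{k+1}+\mathcal R .
\end{align*}
Here $\mathcal R$ is a sum of boundedly many terms $\cF_l\varphi$, with coefficients $O(2^{-k})$, with $k-2\le l\le k$ and with $\varphi$ of level $l-3$. Derivatives falling on $\mu_{k-1}$ or $\mu_k$ produce a factor $C_q\eps$.

Put $w=2^k(g-tf)$. Then $|D_k^2w|\le C_q$, and \eqref{E4.5} gives
\begin{equation}\label{E4.9}
(D_k^2w)^\Pi=(D^2\Psi(\eta_k))^\Pi+o(1).
\end{equation}
For $k\ge2$ it also gives
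\[
(D_{k-1}^2w)^\Pi=2\bigl[(D^2\Psi(z_{k-1}))^\Pi-\Theta(z_{k-1})J\bigr]+o(1).
\]
Both diagonal entries of the matrix in brackets equal $\frac12\tr(D^2\Psi(z_{k-1}))^\Pi>-\frac12$. For $k=1$ we have instead $(D_0^2w)^\Pi=2(D^2\psi_0)^\Pi+o(1)$. In both cases,
\begin{equation}\label{E4.10}
(D^2_{k-1}w)_{ii}\ge-1-o(1),\qquad i=1,2 .
\end{equation}

Choose $\tau>0$, depending only on $q$, so that $\tau(|D_k^2f|+|D_k^2w|)\le1/q$. For $s\ge0$ and $i\in\{1,2\}$, consider the linear functional
\[
\mathcal J(\varphi)=A(\eta_k):(D_k^2\varphi(x))^\Pi+s\,(D^2_{k-1}\varphi(x))_{ii}+\tau\tr D_k^2\varphi(x).
\]
By \eqref{E4.8} we can choose $i$ and $s$ so that $\mathcal J(f)=0$ exactly, and then
\[
s=|A(\eta_k):(D^2\bar\Phi(\eta_k))^\Pi|+o(1).
\]
Now \eqref{E4.9}, \eqref{E4.10} and \eqref{E4.2} give $2^k\mathcal J(g)=\mathcal J(w)\ge\delta_0-o(1)>0$.

By \eqref{E4.4}, $\mathcal J(\varphi)=a':D_k^2\varphi(x)$ for a matrix with $\tau I\le a'\le CI$. Since $S^3$ is a scalar, a positive multiple of $S^{-k}a'(S^{-k})^{\mathsf T}$ has the required bounds, uniformly in $k$.
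\end{proof}

\begin{lemma}\label{L4.4}
Let $G=\Omega_3'$. For $q$ large and $\eps\ge0$ small, the function $w=\tilde f$ has property (iv) of Theorem~\ref{T4.1}.
\end{lemma}

\begin{proof}
Call a linear map into the symmetric matrices \emph{indefinite} if it sends every nonzero vector to an indefinite matrix. This is an open condition.

For a continuous family of indefinite maps over a compact space, there is a continuous positive definite matrix that is orthogonal to their ranges. At a single point such a matrix exists by separation of the range from the semidefinite cone. Orthogonal projection extends it to a neighborhood, since the maps are injective. A partition of unity then combines these local choices.

\emph{Step 1: a common parametrization.} Let $j\ge3$, and on $\Omega_j$ put $Z_j=(z_j,z_{j-1},z_{j-2},\kappa_j)$. This point belongs to the convex compact set $\mathcal P=\bar B_1^3\times[0,1]$. We claim that
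\begin{equation}\label{E4.11}
D_j^2\tilde f=\mu_{j-3}\,\Gamma_\eps(Z_j)\qquad\text{on }\Omega_j\setminus\Omega'_{j+1},
\end{equation}
where $\Gamma_\eps(Z)$ is smooth in $(\eps,Z)$ and does not depend on $j$.

By \eqref{E4.7} and the definition of the $\mu_i$, on this set
\[
\tilde f\simeq\mu_{j-3}f+\eps\sum_{i=j-2}^{j+1}2^{-i}\mu_{i-1}g_i .
\]
Here $g_{j+1}=\psi_{j+1}$. For $j-2\le i\le j$, \eqref{E4.6} gives
\[
g_i\simeq q^{-11i}\Psi(z_i)-\Ind_{\{i=j-2\}}\cF_{j+1}\psi_{j-2}+\theta_i\Bigl(f_{j+1}-f_j+\sum_{i<l\le j}P_l+\cF_{j+1}P_{j-2}\Bigr).
\]
The index $n\in\cK$ of a cell of level $j+1$, and the coordinate $\zeta_{j+1}$, are determined by $z_j$. The coordinate $z_{j+1}$ is determined by $z_j$ and $z_{j-2}$. The value of $z_{j-2}$ at the center of the cell is $z_{j-2}-q^{-17}\zeta_{j+1}$. Also $2^{-i}=2^{j-i}q\kappa_j$, and each ratio $\mu_{i-1}/\mu_{j-3}$ is a function of $Z_j$ and $\eps$.

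Hence $q^{11j}\tilde f/\mu_{j-3}$ is, up to a locally affine term, a fixed smooth function of $(\eps,Z_j)$. Since $z_{j-l}-S^{-l}z_j$ is locally constant, differentiating twice gives \eqref{E4.11}. For $\eps=0$ and $Z=(z,z',z'',\kappa)$,
\[
\Gamma_0(Z)=D^2\pi_\kappa(z)+q^{11}(S^{-1})^{\mathsf T}D^2\pi_{2\kappa}(z')S^{-1}+q^{22}(S^{-2})^{\mathsf T}D^2\pi_{4\kappa}(z'')S^{-2}+D^2\Xi_\kappa(z),
\]
where $\Xi_\kappa(z)=q^{-11}\sum_{n\in\cK}\Phi_{\kappa/2}(Sz-n)$.

\emph{Step 2: two points in the same parametrization.} For $Z,\hat Z\in\mathcal P$ and small $\eps$, we claim that the map
\begin{equation}\label{E4.12}
(s,\dot Z)\longmapsto M=s\,\Gamma_\eps(Z)+\int_0^1D\Gamma_\eps\bigl(Z+t(\hat Z-Z)\bigr)\dot Z\,dt
\end{equation}
is indefinite. Its range contains both $\Gamma_\eps(Z)$ and $\Gamma_\eps(\hat Z)$. By compactness it suffices to treat $\eps=0$.

By \eqref{E4.4}, $\Gamma_0^{[1]}=(D^2\pi_\kappa(z))^{[1]}+(D^2\Xi_\kappa(z))^{[1]}$. The last term is $O(q^{-9})$, and its first derivatives in $(z,\kappa)$ are $O(1/q)$. The matrices $(D^2H_2)^{[1]}$, $T(\cdot)$ and $(D^2(x_3x_4))^{[1]}$ are traceless and occupy disjoint entries.

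Put $\varrho=|s|+|\dot z|+|\dot\kappa|$. It follows that $M^{[1]}$ is a traceless matrix of norm at least $\varrho/C$, plus $O(\varrho/q)$. So $M$ is indefinite if $\varrho>0$. If $\varrho=0$, then $M$ has zero diagonal, and its blocks $[3]$ and $[2]$ are positive multiples of $T(\dot z')$ and $T(\dot z'')$. So $M$ is indefinite unless $\dot Z=0$.

\emph{Step 3: the remaining pairs.} Let $j,k\ge3$, $x\in\Omega_j'\setminus\Omega_{j+1}$ and $x'\in\Omega_k'\setminus\Omega'_{k+1}$. We claim that, for small $\eps$, the maps
\begin{equation}\label{E4.13}
(s,s')\longmapsto M=s\,D^2_{j+1}\tilde f(x)-s'D_k^2\tilde f(x')
\end{equation}
lie in a compact set of indefinite maps. By \eqref{E4.11} they are bounded by $C_q$, and they are within $C_q\eps$ of the maps for $\eps=0$. So let $\eps=0$ and $\max(|s|,|s'|)=1$.

By \eqref{E4.4}--\eqref{E4.6}, the upper left $2\times2$ corner of $q^{-9}M^{[3]}$ is $(s-s')J+O(1/q)$. Moreover,
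\[
M^{[1]}=\bigl(s\,D^2\Phi(\zeta)-s'D^2\Phi(z_k(x'))\bigr)^{[1]}+O(1/q)
\]
for some $|\zeta|\ge\rho$, while $|z_k(x')|<\rho_1$. By Lemma~\ref{L4.1}(b) there is $\delta_1>0$, independent of $q$, such that $M^{[1]}$ is uniformly indefinite when $|s-s'|\le\delta_1$. When $|s-s'|>\delta_1$, the block $M^{[3]}$ is uniformly indefinite.

\emph{Step 4: the space $\KK$.} Each $x\in G\setminus\Sigma$ lies in $\Omega_j'\setminus\Omega'_{j+1}$ for exactly one $j\ge3$. Put
\[
\alpha(x)=(j\bmod3,\ Z_j,\ Z^+),
\]
where $Z^+=Z_{j+1}$ if $x\in\Omega_{j+1}$, and otherwise $Z^+$ is an isolated symbol $\dagger$. Let $\KK$ be the closure of the range of $\alpha$ in $\{0,1,2\}\times\mathcal P\times(\mathcal P\cup\{\dagger\})$.

Let $N(r,Z,Z^+)$ be $(S^r)^{\mathsf T}\Gamma_\eps(Z)S^r$ divided by its norm. By \eqref{E4.11}, $D^2\tilde f(x)$ is a positive multiple of $N(\alpha(x))$. If $Z^+\ne\dagger$, then \eqref{E4.11} at level $j+1$ shows that $N$ is also a positive multiple of $(S^{r+1})^{\mathsf T}\Gamma_\eps(Z^+)S^{r+1}$.

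The two residues and the positions of $\dagger$ split $\KK^2$ into finitely many sets that are both open and closed. On each of these we obtain $a^0$ from the fact stated at the start of the proof, followed by a congruence with a power of $S$:
\begin{itemize}
\item If the residues are equal, use \eqref{E4.12}.
\item Otherwise they are $r$ and $r+1$ modulo $3$, in some order. If the point with residue $r$ has $Z^+\ne\dagger$, use \eqref{E4.12} with this $Z^+$.
\item If that point has $Z^+=\dagger$, use \eqref{E4.13}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4.1}]
Put $w_1=\chi f$ and $w_2=-\chi f-\eps g$. On $B_1$ these are $f$ and $-\tilde f$. Part (iv) follows from Lemma~\ref{L4.4}: take $\eps=0$ for $w_1$, and replace $N$ by $-N$ for $w_2$.

For (iii), let $x\in\Sigma$ and $j=3n$ with $n\ge1$. The points $x\pm q^{-17n}\rho_1e_i$, $i=1,2$, lie in the same component of $\Omega_j$ as $x$. We have $f-f_j=O(q^{-11(j+1)})$. So, by \eqref{E4.5} and \eqref{E4.6}, the corresponding second differences of $f$ equal $q^{-33n}(\pm\rho_1^2+O(1/q))$, with opposite signs for $i=1$ and $i=2$.

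By \eqref{E4.7}, on this component $\tilde f$ equals $\mu_{j-3}f$, plus an affine function, plus $O(\eps q^{-11(j-2)})$. So the second differences of $\tilde f$ are $q^{-33n}(\pm\rho_1^2+o(1))$. Those of a $C^2$ function are bounded by a multiple of $q^{-34n}$. Letting $n\to\infty$ proves (iii).

Next we define $a_*$. For $x\in E_1\setminus\Sigma$, project the matrix of Lemma~\ref{L4.3} onto the orthogonal complement of $D^2f(x')\neq0$, for $x'$ near $x$. On a small neighborhood of $x$, this gives a smooth field with eigenvalues in $[\lambda/2,2]$ that satisfies the same two relations. On the open set $\Rd\setminus E_1$ take the identity. A partition of unity on $\Rd\setminus\Sigma$ yields $a_*$ with
\[
a_*:D^2f=0<a_*:D^2g\qquad\text{on }E_1\setminus\Sigma,
\]
and with $a_*=I$ outside $B_1$. On $\Sigma$ put $a_*=I$.

The closure of $\Omega_1\cup B(x_0,r_0)$ lies in the interior of $E_1$. Take a smooth function $\varsigma$ with $0\le\varsigma\le1$ that vanishes on $\Omega_1\cup B(x_0,r_0)$ and equals $1$ outside $E_1$. Put $b=-K\varsigma(x)(x-x_0)$.

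Where $\varsigma\neq0$ we have $g=\psi_0+\frac12\psi_1$. Here $\psi_1$ is supported in $B_1$ and $\nabla\psi_1=O(q^{-3})$. Hence, at such points,
\[
-(x-x_0)\cdot\nabla g\ge C^{-1}(1+|x|^2)^{-1},\qquad |D^2g|\le C_q(1+|x|^2)^{-1}.
\]
So $\Lg_*g>0$ on $E_1\setminus\Sigma$ for every $K\ge0$, and $\Lg_*g>0$ outside $E_1$ when $K$ is large. Since $w_1+w_2=-\eps g$ and $G\subset\Omega_1$, parts (i) and (ii) follow.
\end{proof}

\section{\bf Proof of Theorem~\ref{T2.2}}

We attach a game to each of the functions $w_i$, $i=1,2$, of Theorem~\ref{T4.1}. Let $\KK,\alpha,N,a^0$ be the objects given by part (iv) for $w_i$. The action spaces are $\Act_1=\KK$ and the disjoint union $\Act_2=\KK\sqcup\mathbb A$.

Informally, player 1 announces a Hessian. Player 2 either announces another one, or proposes a diffusion matrix, which is corrected if it has positive inner product with the announced Hessian. Precisely, for a small $\delta_2>0$ define
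\[
\hat a(u_1,u_2)=
\begin{cases}
a^0(u_1,u_2)+\delta_2\bigl(N(u_2)-N(u_1)\bigr),&u_2\in\KK,\\[4pt]
u_2+\bigl(u_2:N(u_1)\bigr)^+\dfrac{N(u_1)^-}{|N(u_1)^-|^2},&u_2\in\mathbb A .
\end{cases}
\]
The matrix $N(u_1)$ is orthogonal to a positive definite matrix, so $N(u_1)^-\neq0$. Thus $\hat a$ is continuous and positive definite. It satisfies
\begin{align}
\hat a(u_1,u_2):N(u_1)&\le0&&\text{for all }u_2\in\Act_2,\label{E5.1}\\
\hat a(u_1,u_2):N(u_2)&=\tfrac12\delta_2|N(u_1)-N(u_2)|^2&&\text{for }u_2\in\KK.\label{E5.2}
\end{align}

Fix $\vartheta\in C_c^\infty(G)$ with $0\le\vartheta\le1$ and $\vartheta=1$ near $\Sigma$. For a small $\delta_3>0$ let $V_i=1+\delta_3w_i$. Game $i$ has the drift $b$ of Theorem~\ref{T4.1}, and
\[
a(x,u)=\vartheta(x)\,\hat a(u)+(1-\vartheta(x))\,a_*(x),\qquad c_i=1-(1-\vartheta)\,\frac{\Lg_*V_i}{V_i}.
\]
These data are smooth in $x$, and $0\le c_i\le2$ if $\delta_3$ is small. Condition~\ref{C2.1} holds with $\Lyap=1+|x-x_0|^2$, $p=2$ and $\gamma=\frac12$.

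Off $\Sigma$ we have
\[
c_1+c_2-2=-\delta_3(1-\vartheta)\Bigl(\frac{\Lg_*w_1}{V_1}+\frac{\Lg_*w_2}{V_2}\Bigr).
\]
On the compact set $\bar B_2\cap\supp(1-\vartheta)$, the bracket converges uniformly to $\Lg_*(w_1+w_2)<0$ as $\delta_3\to0$. Outside $B_2$ it is negative because $w_1=0$ there. We can therefore fix $\delta_3$ so that
\begin{equation}\label{E5.3}
c_1+c_2\ge2\quad\text{on }\Rd,\qquad c_1+c_2>2\quad\text{outside }G .
\end{equation}

\begin{lemma}\label{L5.1}
Each of the two games has value $1$. In either game, if $v_1$ is a minimizing selector, there is $v_2\in\Usm_2$ such that $a(x,v_1(x),v_2(x))=a_*(x)$ a.e.
\end{lemma}

\begin{proof}
Since $b=0$ on $G$, off $\Sigma$ we have
\[
(\sA^u-1)V_i=\tfrac12\delta_3\,\vartheta\,\hat a(u):D^2w_i .
\]
By \eqref{E5.1} and \eqref{E5.2}, for $x\in G\setminus\Sigma$ the pair $(\alpha(x),\alpha(x))$ is a saddle point of the right-hand side, with value $0$. So $FV_i=V_i$ classically off $\Sigma$. By Theorem~\ref{T4.1}(iii), $V_i$ is a viscosity solution in $\Rd$. It is positive and bounded, so by Theorem~\ref{T2.1} it is the principal eigenfunction and the value is $1$.

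Let $v_1$ be a minimizing selector. Testing it against $u_2=\alpha(x)$ and using \eqref{E5.2}, we see that for a.e.\ $x$ with $\vartheta(x)>0$ the measure $v_1(x)$ is carried by $\{u_1:N(u_1)=N(\alpha(x))\}$. Let $v_2(x)$ be the pure action $a_*(x)\in\mathbb A$. By Theorem~\ref{T4.1}(ii), $a_*(x):N(\alpha(x))\le0$. So no correction occurs, and $\hat a(v_1(x),v_2(x))=a_*(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2.2}]
Fix an initial point and a selection rule, and suppose that both games have stationary saddle points. By Theorem~\ref{T2.1} and Lemma~\ref{L5.1}, both saddle points have cost $1$, and in both the strategy of player 1 is a minimizing selector.

In each game let player 2 deviate to the strategy of Lemma~\ref{L5.1}. The closed-loop coefficients are then $(a_*,b)$ in both games, so the rule selects the same process $X$ in both. The saddle point inequalities and Jensen's inequality give
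\begin{equation}\label{E5.4}
\limsup_{T\to\infty}\frac1T\,\Exp\int_0^Tc_i(X_t)\,dt\le1,\qquad i=1,2 .
\end{equation}

Consider $\phi=2\chi(x)|x|^2-\Lyap$, which is bounded above. On $G$ we have $\Lg_*\phi=\tr a_*$, which is bounded away from zero. Outside a large ball we have $\Lg_*\phi\ge1$. On the remaining compact set, $c_1+c_2-2$ has a positive minimum by \eqref{E5.3}. Hence there are constants $\kappa,C>0$ such that
\[
\Lg_*\phi\ge\kappa-C\,(c_1+c_2-2)\qquad\text{on }\Rd .
\]
It\^o's formula and localization yield
\[
C\,\Exp\int_0^T(c_1+c_2-2)(X_t)\,dt\ge\kappa T-\bigl(\sup\phi-\phi(\bar x)\bigr).
\]
Dividing by $T$ and letting $T\to\infty$ contradicts \eqref{E5.4}.
\end{proof}

\end{document}
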